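# Multinomial Logit Bandit with Rectified Linear Utility Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the linear utility multinomial logit (MNL) bandit, a player repeatedly offers at most $K$ items, and the utility of an item is an unknown linear function of its $d$ features. Utilities cannot be negative, so an item with a negative linear score is most simply modeled as one that nobody chooses. We ask whether such unwanted items are of any use to the player, and find that they lower the order of the regret. When the features fill the unit sphere and rewards are equal, the minimax regret over $T$ rounds is $\Theta(\min\{T,dT^{1/3}\})$ for every $K$. Deleting items that are never optimal raises it to $\Omega(\min\{T,d\sqrt T\})$. For arbitrary rewards and any candidate set with items in every direction, the regret is $O(T^{1/3})$ for almost every parameter, and the worst case is $\Theta(\min\{T,d^{3/4}\sqrt T\})$ up to an additive $d\log K$. The upper bounds come from an algorithm, **BPMB**, that explores with the items least likely to be chosen. The lower bounds come from a log-concavity property of the MNL posterior. We also determine how the gain fades when the cutoff at zero is smoothed.

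## 1 Introduction

A stochastic bandit player usually learns from actions that might be the best. Upper confidence bound (UCB) methods and Thompson sampling both work this way. In the MNL-Bandit problem, an action is a subset of at most $K$ out of $N$ items, and a user chooses at most one of them. Such methods attain the optimal regret $\tilde\Theta(\sqrt{NT})$ for $K\le N/4$ [Agrawal et al., 2019; Chen and Wang, 2018].

To handle large candidate sets, Ou et al. [2018] let the utility of item $i$ be $v_i=\theta^\top x_i$ and state an $\tilde O(dK\sqrt T)$ bound for a UCB algorithm. Most later work takes $v_i=\exp(\theta^\top x_i)$ instead. The two choices have opposite effects on learning. A Poisson count with mean $v_i$ has Fisher information $v_ix_ix_i^\top$ under the exponential form and $x_ix_i^\top/v_i$ under the linear form. With linear utilities, the least popular items are the most informative.

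The linear model is defined only when all scores are nonnegative, which is impossible once the features point in all directions. We therefore study $v_i=\max\{\theta^\top x_i,0\}$, which agrees with the linear model wherever that is defined. Items near the boundary $\theta^\top x=0$ earn almost nothing but reveal a great deal. Is it worth offering them? Our contributions are as follows.

- On the sphere, the minimax regret is $\Theta(\min\{T,dT^{1/3}\})$, with no logarithmic factor and no dependence on $K$. A policy that avoids the unwanted items pays $\Omega(\min\{T,d\sqrt T\})$.
- For arbitrary rewards and candidate sets with items in every direction, the worst-case rate is $d^{3/4}\sqrt T$. The rate $T^{1/3}$ holds for almost every parameter, without any curvature assumption.
- An exact zero is not needed. If the cutoff is smoothed over a width $b\le1/K$, the rate on the sphere is $dT^{1/3}+d\sqrt{KbT}$, up to logarithms.

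Section 2 reviews earlier work, and Sections 3 and 4 give the model and the algorithm. Section 5 contains the upper and lower bounds, and Section 6 concludes. Some proofs are in the appendix.

## 2 Related Work

Known minimax rates for feature-based MNL bandits grow as $\sqrt T$. For exponential utilities, Lee and Oh [2024] prove $\tilde\Theta(d\sqrt T)$ with general rewards and $\tilde\Theta(d\sqrt{T/K})$ with equal rewards. Zhang et al. [2026] obtain the leading term $\tilde O(\sqrt{dT\log N})$. Linear bandits on the sphere have regret $\Theta(d\sqrt T)$ [Rusmevichientong and Tsitsiklis, 2010]. That paper also uses the fact that, under curvature, an estimation error costs only its square. Rajaraman et al. [2024] treat nonlinear links with additive Gaussian noise, and prove lower bounds by tracking mutual information.

The closest result is that of Lumbreras and Tomamichel [2024], who obtain polylogarithmic regret in linear bandits whose noise vanishes at the *best* action. There, informative actions are nearly free. In our problem the best action stays noisy and the informative actions earn almost nothing, so a tradeoff remains. That bad actions can be worth their information is known from Lattimore and Szepesvári [2017] and Kirschner and Krause [2018]. We are not aware of earlier work giving the rates above.

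Several of our tools have precedents. Locating a target through a zero of a signal underlies MINFLUX microscopy [Balzarotti et al., 2017]. Our one-dimensional search resembles threshold learning from a labeler who abstains near the boundary [Yan et al., 2016], and Chen et al. [2017] learn a halfspace through planar searches. Indexing subsets by a reward threshold goes back to Rusmevichientong et al. [2010]. Our search for that threshold adapts the trisection of Chen et al. [2018]. Paninski [2004] observed that a convex and log-concave rate function makes a point process likelihood log-concave. We bring this to the MNL model to prove the lower bounds.

## 3 Problem Formulation

The candidate set $\mathcal S$ may be finite or infinite. Item $i$ has a known reward $r_i$ and a known feature $x_i\in\mathbb R^d$, where $d\ge2$. Its utility is
$$v_i=(\theta^\top x_i)_+ ,$$
where $\theta$ is unknown and $s_+=\max\{s,0\}$. We call $\theta^\top y$ the *score* of a vector $y$.

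In round $t$ the player offers a subset $S_t$ of at most $K$ items and observes a choice $c_t\in S_t\cup\{0\}$. With $v_0=1$, $r_0=0$ and $V(S)=\sum_{i\in S}v_i$, choice $i$ has probability $v_i/(1+V(S_t))$. The expected reward and the regret are
$$R(S)=\frac{\sum_{i\in S}r_iv_i}{1+V(S)},\qquad Reg(T,\theta)=\mathbb E\sum_{t=1}^T\big(R^*-R(S_t)\big),$$
where $R^*=\max_{|S|\le K}R(S)$. For infinite $\mathcal S$ we assume that maxima over subsets are attained and can be selected measurably.

A candidate set is **complete** if, for every unit vector $e$, it has $K$ items with features on the segment from $e/2$ to $e$. Its other items and all its rewards are arbitrary. Section 5.3 shows that polynomially many directions suffice for the worst-case bounds.

We use three examples. Each has $K$ items at every listed feature and all rewards equal to 1. Write $x=(\chi,\bar x)\in\mathbb R\times\mathbb R^{d-1}$.

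- The *sphere set* has all unit vectors.
- The *cap set* has the unit vectors with $\chi\ge3/4$.
- The *disk set* has all vectors of norm $1/2$, and all $(4/5,\bar x)$ with $\|\bar x\|\le3/5$.

The sphere and disk sets are complete. Let $\Theta_0$ consist of the parameters $(\theta_1,\bar\theta)$ in the unit ball with $\|\bar\theta\|\le\theta_1/10$. For these parameters the cap set has no negative scores, so it is an instance of the model of Ou et al. It also has the same optimal subset as the sphere set.

## 4 Algorithm

*Boundary-Probing MNL-Bandit* (BPMB) first finds the direction of $\theta$ by offering items of nearly zero utility. It then finds a good subset by a one-dimensional search. It never estimates $\|\theta\|$.

### 4.1 Estimation of Utility Direction

To *probe* a nonzero vector $y$ is to offer, for one round, the $K$ items that completeness provides in direction $y/\|y\|$. If one of them is chosen, we say that $y$ is *certified*. A certified vector has positive score with certainty.

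BPMB uses certificates to find a signed coordinate vector $p$, the *pivot*, with a nearly maximal score. It then encloses each ratio $\theta_j/\theta^\top p$ in a shrinking interval $[m_j-h,m_j+h]$. Probes come in pairs whose scores have a positive sum, so one member of the pair is eventually certified.

### 4.2 Construction of Subsets

For a vector $u$ and a threshold $z$, let
$$H_S(u,z)=\sum_{i\in S}(r_i-z)(u^\top x_i)_+,\qquad H(u,z)=\max_{|S|\le K}H_S(u,z).$$
Let $S(u,z)$ be a maximizer in which every term is positive. It consists of the at most $K$ items with the largest positive terms. When $u$ is the direction of $\theta$ and $z=R^*$, this subset is optimal. BPMB looks for $R^*$ by comparing its rewards with $z$.

**Algorithm 1: BPMB**

**Inputs:** a complete candidate set, the horizon $T$, a search length $n\ge0$.

**Initialize:** $p\gets e_1$, $U\gets\{\pm e_1,\dots,\pm e_d\}\setminus\{p\}$, $h\gets2$, $\epsilon\gets\infty$.

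*Direction search.* Go to step 3 as soon as $h\le1/(2KT)$ or the number of elapsed rounds is at least $\max\{n,T\epsilon^2\}$.

1. While $U\neq\emptyset$, make a *pass* over all $q\in U$:
   - Probe $q-p$. If it is certified, set $p\gets q$ and delete $q$ from $U$.
   - Otherwise probe $2p-q$. If it is certified, delete $q$ from $U$.
2. Set $m\gets p$ and repeat the following *sweep*:
   - For each $j$ with $e_j\ne\pm p$, probe $y_s=s(e_j-m_jp)+(h/3)p$ alternately for $s=+1,-1$ until some $y_s$ is certified. Then set $m_j\gets m_j+sh/3$.
   - After the last $j$, set $h\gets2h/3$, $u\gets m/\|m\|$ and $\epsilon\gets2\sqrt d\,h/\|m\|$.

*Threshold search.*

3. Set $z\gets1/2$ and $w\gets1/2$. While $w>T^{-1/2}$, run an *epoch*:
   - Offer $S(u,z)$ for at most $n_w=\lceil36w^{-2}\log(eTw^2)\rceil$ rounds.
   - If the running sum of $z-r_{c_t}$ in the epoch exceeds $n_ww/6$, end the epoch and set $z\gets z-w/3$. If it never does, set $z\gets z+w/3$.
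   - Set $w\gets2w/3$.
4. In each remaining round, offer $S(u,z)$ and set $z\gets z+(r_{c_t}-z)/T$.

## 5 Regret Analysis

We keep the normalization of Ou et al. Throughout, $C,C_0,C_1,c$ are positive absolute constants, and $C,c$ may change from line to line.

**Assumption 1.** $\|\theta\|\le1$, and $r_i\in[0,1]$ and $\|x_i\|\le1$ for all $i$.

**Theorem 1.** *For all $d\ge2$, $K\ge1$ and $T\ge1$:*

*(a) On the sphere set, BPMB with $n=0$ has $Reg(T,\theta)\le CdT^{1/3}$ for every $\theta$.*

*(b) On the sphere set, every policy has regret at least $c\min\{T,dT^{1/3}\}$ for some $\theta\in\Theta_0$.*

*(c) On the cap set, every policy has regret at least $c\min\{T,d\sqrt T\}$ for some $\theta\in\Theta_0$.*

Part (c) also applies on the sphere set to any policy that offers only subsets that are optimal for some nonzero parameter in $\Theta_0$. Thompson sampling and optimism over such parameters are examples.

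**Theorem 2.** *(a) On every complete set, BPMB with $n=d^{3/4}\sqrt T+C_0d\log K$ has*
$$Reg(T,\theta)\le C\big(d^{3/4}\sqrt T+d\log K\big)\quad\text{for every }\theta.$$

*(b) On the disk set, every policy has regret at least $c\min\{T,d^{3/4}\sqrt T\}$ for some $\theta$.*

**Theorem 3.** *Fix a complete set and let $n=dT^{1/3}+C_0d\log K$.*

*(a) For Lebesgue-almost every $\theta$ there is $L<\infty$, depending on the instance but not on $T$, such that BPMB has $Reg(T,\theta)\le C(1+L)n$.*

*(b) Suppose the set has $K$ items at every point of a centered sphere of radius in $[1/2,1]$, and $\theta$ is uniform on a centered sphere of known radius. Then a variant of BPMB has $\mathbb E_\theta Reg(T,\theta)\le Cn$, whatever the other items and the rewards are.*

For the last theorem, let $f_b(s)=b\log(1+e^{s/b})$ and $f_0(s)=s_+$.

**Theorem 4.** *Let $v_i=f_b(\theta^\top x_i)$ with known $b\in(0,1/K]$, and let $\Phi=\min\{T,\,dT^{1/3}+d\sqrt{KbT}\}$. The minimax regret on the sphere set lies between $c\,\Phi$ and $C\,\Phi\log^2(eT)$.*

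We analyze the direction search, then the threshold search, and combine them into the upper bounds. The lower bounds follow in Section 5.4.

In Sections 5.1–5.3 we assume $\theta\ne0$, $T\ge d^{3/2}$ and $n\le T$, since otherwise the upper bounds are trivial. Write
$$\rho=\|\theta\|,\qquad u^*=\theta/\rho,\qquad\kappa=\min\{1,K\rho\}.$$
One round costs at most $R^*\le\kappa$.

### 5.1 Analysis of Utility

We imagine the direction search continuing past the horizon if necessary. Let $M=\|\theta\|_\infty$, let $\pi$ be the score of the final pivot, and let $h_k=2(2/3)^k$.

**Lemma 1.** *We have $\pi\ge M/2$. After sweep $k$,*
$$\|\theta-\pi m\|\le\sqrt d\,\pi h_k,\qquad\|u-u^*\|\le\epsilon,\qquad\rho\|u-u^*\|\le2\sqrt d\,\pi h_k .$$

*Proof.* The score of the pivot never decreases. Let $q^*$ be a signed coordinate vector of score $M$. If $q^*\notin U$, then either $q^*$ has been the pivot or $2p-q^*$ was certified for some pivot $p$. Hence at all times
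$$q^*\notin U\ \Longrightarrow\ \theta^\top p\ge M/2.\tag{1}$$
So $\pi\ge M/2$, and $|\theta_j/\pi-m_j|\le h$ holds for all $j$ when step 2 starts.

A certificate for $y_s$ says that $s(\theta_j/\pi-m_j)>-h/3$. It therefore places $\theta_j/\pi$ within $2h/3$ of $m_j+sh/3$. Induction gives the first inequality. The other two follow from
$$\Big\|\frac a{\|a\|}-\frac{a'}{\|a'\|}\Big\|\le\frac{2\|a-a'\|}{\max\{\|a\|,\|a'\|\}}$$
with $a=\theta$ and $a'=\pi m$. ∎

For $0<\gamma\le\rho/\sqrt d$, let $k(\gamma)$ be the first $k\ge1$ with $\pi h_k\le\gamma$. Let $\tau_\gamma$ be the round at which that sweep would end if the search were never interrupted. If $\gamma\le\rho/(2\sqrt d)$, Lemma 1 gives $\|\pi m\|\ge\rho/2$ at the end of this and every later sweep. Therefore
$$\epsilon\le4\sqrt d\,\gamma/\rho\quad\text{from round }\tau_\gamma\text{ on.}\tag{2}$$

**Lemma 2.** *Let*
$$A=C_1d\Big(\log\frac{e\rho}\gamma+\frac1{K\gamma}\Big),\qquad B=C_1d\Big(1+\frac1{K\gamma}\Big).$$
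*Then $\mathbb E\tau_\gamma\le A$, and $\mathbb Ee^{\lambda\tau_\gamma}\le e^{2\lambda A}$ for $0\le\lambda\le1/(2B)$.*

The proof is in Appendix A.1. Put $C_0=4C_1$. From now on, $\tau$ is the length of the direction search, $u$ is its output, and
$$\zeta=\min\{1,\,K\rho\|u-u^*\|\}.$$

**Lemma 3.** *We have $T\|u-u^*\|^2\le\tau$ and $\kappa\,\mathbb E\tau\le n+CdT^{1/3}$. If $n>0$ and $n\ge C_0d\log K$, then $\mathbb E\zeta^2\le Cd^3/n^2$.*

*Proof.* If the search ends because $h\le1/(2KT)$, then $\|m\|\ge1$ gives $\epsilon\le\sqrt d/(KT)$. In that case $T\epsilon^2\le d\le\tau$ and $\zeta\le\sqrt d/T$. Otherwise $T\epsilon^2\le\tau$ by the stopping rule. This proves the first claim.

For the second, take $\gamma=\rho T^{-1/3}/2$. By (2), $\tau\le\tau_\gamma+n+4dT^{1/3}+1$. By Lemma 2, $\kappa\,\mathbb E\tau_\gamma\le2C_1d\rho/\gamma=4C_1dT^{1/3}$.

For the third, note that $\zeta\le\min\{1,2K\rho\}$. Fix $y$ with $\sqrt d/T\le y<\min\{1,2K\rho\}$ and take $\gamma=y/(2K\sqrt d)$. If $\tau_\gamma\le n$, then $\zeta\le y$, by Lemma 1 or by the first paragraph. For this $\gamma$,
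$$A\le C_1\big(d\log K+4d^{3/2}/y\big),\qquad B\le4C_1d^{3/2}/y.$$
With $\lambda=y/(8C_1d^{3/2})$, Markov's inequality gives
$$\mathbb P(\zeta>y)\le e^{2\lambda A-\lambda n}\le e^{1-\lambda n/2}.$$
Integrating against $2y\,dy$ yields $\mathbb E\zeta^2\le d/T^2+Cd^3/n^2$, and $n\le T$. ∎

### 5.2 Analysis of Reward

For every subset $S$ and every $z$,
$$(1+V(S))(R(S)-z)=\rho H_S(u^*,z)-z.\tag{3}$$
Taking $z=R^*$ and maximizing over $S$ gives $\rho H(u^*,R^*)=R^*$.

Let $J=[R^*-2\zeta,R^*]$. The next lemma says that rewards push the threshold toward $J$.

**Lemma 4.** *Let $z\in[0,1]$ and $S=S(u,z)$. If $z$ lies below $J$, then $R(S)\ge z$. If $z$ lies above $J$, then $R(S)\le R^*<z$.*

*Proof.* The second statement is immediate. In the first, $\zeta<1$, so $\rho|H_{S'}(u,z)-H_{S'}(u^*,z)|\le\zeta$ for every feasible $S'$. Since $H$ is nonincreasing in $z$,
$$\rho H_S(u^*,z)\ge\rho H(u^*,z)-2\zeta\ge R^*-2\zeta\ge z.$$
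Now apply (3). ∎

**Lemma 5.** *Let $z_t$ be the threshold in round $t$. Conditionally on the direction search,*
$$\mathbb E\sum_{\tau<t\le T}\big(R^*-R(S_t)\big)\le C\big(\sqrt T+T\zeta\big),$$
$$\mathbb E\sum_{\tau<t\le T}(z_t-R^*)^2\le C\big(\log^2(eT)+T\zeta^2\big).$$

The proof is in Appendix A.2. The first bound is linear in the estimation error. For almost every parameter the true cost is quadratic.

**Lemma 6.** *For every candidate set and almost every $\theta$, there is $L<\infty$ such that for all unit vectors $u$ and all $z\in[0,1]$,*
$$R^*-R(S(u,z))\le L\big(\kappa\|u-u^*\|^2+(z-R^*)^2\big).$$

The proof is in Appendix A.3.

### 5.3 Upper Bound of Regret

In each proof below, the direction search costs at most $\kappa\,\mathbb E\tau\le n+CdT^{1/3}$.

*Proof of Theorem 1(a).* The threshold stays in $(0,1)$, so $S=S(u,z)$ consists of the $K$ items with feature $u$. Let $V^*=K\rho$ be the total utility of the optimal subset. Then
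$$R^*-R(S)\le\frac{V^*-V(S)}{1+V^*}\le\frac{K\rho\,(1-u^\top u^*)}{1+K\rho}\le\frac\kappa2\|u-u^*\|^2.\tag{4}$$
By Lemma 3, the rounds after the search cost at most $\kappa\,\mathbb E\tau/2$. ∎

*Proof of Theorem 2(a).* By Lemmas 3 and 5, the regret is at most
$$n+C\big(dT^{1/3}+\sqrt T+Td^{3/2}/n\big).$$
Since $T\ge d^{3/2}$ and $n\ge d^{3/4}\sqrt T$, each term in parentheses is at most $d^{3/4}\sqrt T$. ∎

*Proof of Theorem 3.* (a) By Lemmas 3, 5 and 6, the rounds after the search cost at most
$$L\kappa\,\mathbb E\tau+CL\big(\log^2(eT)+Td^3/n^2\big)\le CLn.$$

(b) Run the direction search in a uniformly random orthonormal basis, probing with the items on the given sphere. Let $z$ be the optimal expected reward under the parameter $\rho u$, and offer $S=S(u,z)$ thereafter.

The law of $(u,u^*)$ is invariant under simultaneous orthogonal maps. Hence $u$ is uniform and $\mathbb Ez=\mathbb ER^*$. Also $\mathbb E[u^*\mid u,\phi]=u\cos\phi$, where $\phi$ is the angle between $u$ and $u^*$. Put
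$$X=\rho\sum_{i\in S}(r_i-z)\,x_i^\top(u^*-u),\qquad V_0=\rho\sum_{i\in S}u^\top x_i .$$
Every $i\in S$ has $r_i>z$ and $u^\top x_i>0$, and $\rho H_S(u,z)=z$. So (3) gives $(1+V(S))(R(S)-z)\ge X$. Moreover $\mathbb E[X\mid u,\phi]=-(1-\cos\phi)z$, and $z\le\kappa$.

If $\zeta<1$, then $|X|$ and $|V(S)-V_0|$ are at most $\zeta$. Thus $R(S)-z\ge X/(1+V_0)-\zeta^2$, and
$$\mathbb E[z-R(S)\mid u,\phi]\le\tfrac\kappa2\|u-u^*\|^2+\zeta^2 .$$
This inequality is trivial if $\zeta=1$. By Lemma 3, the rounds after the search cost at most
$$T\,\mathbb E[R^*-R(S)]\le\kappa\,\mathbb E\tau/2+CTd^3/n^2\le Cn.\qquad∎$$

**Finite candidate sets.** Step 1 uses $O(d^2)$ directions. Sweep $k$ uses vectors $\pm(e_j-tp)$, where $t\in[-2,2]$ is a multiple of $3^{-k}$. The stopping rule forces $3^k=O((KT)^3)$. So Theorem 2(a) needs only $O(d^2K^3T^3)$ fixed directions.

In particular, adding polynomially many items of reward zero to *any* candidate set leaves $R^*$ unchanged and makes Theorem 2(a) apply. Likewise, the proof of Theorem 1(a) works for $K$ copies of a $T^{-1/3}$-net of the sphere containing these directions, at an extra cost $O(T^{1/3})$.

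### 5.4 Lower Bound of Regret

When utilities can vanish, nearby parameters can have infinite Kullback–Leibler divergence, which blocks the usual comparison of two instances. We instead bound the information gained per unit of regret.

We treat $v_i=f_b(\theta^\top x_i)$ for all $b\in[0,1/K]$ at once. The function $f_b$ is nondecreasing, 1-Lipschitz, convex and log-concave. It has slope at least $1/2$ on $(0,\infty)$, and $s_+\le f_b(s)\le s_++b$. If $b>0$, then $f_b'\le f_b/b$. This last bound and log-concavity are the two inequalities $t/(1+t)\le\log(1+t)\le t$ at $t=e^{s/b}$.

**The prior.** Let $D=d-1$, and let $\delta>0$ satisfy $\omega:=\delta\sqrt D\le1/10$. Let $Y\in\mathbb R^D$ have independent $N(0,\delta^2)$ coordinates conditioned to lie in $[-\delta,\delta]$. Set
$$\theta=\frac1{2K}(1,Y)\in\Theta_0 .$$
It suffices to bound the average regret $\mathcal R$ of a deterministic policy.

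We enlarge each observation to a pair $(c_t,E_t)$, whose density at $(i,s)$, for $s>0$, is
$$v_i\exp\big(-s(1+V(S_t))\big).\tag{5}$$
This describes the winner and the winning time in a race of exponential clocks with rates $v_i$. The law of $c_t$ is unchanged, and the policy ignores $E_t$. Let $I$ be the mutual information between $Y$ and all $T$ enlarged observations. Call a feature $(\chi,\bar x)$ *high* if $\chi\ge3/4$, and *low* otherwise.

**Lemma 7.** *We have $I\le\frac1K\,\mathbb E\sum_t\sum_{i\in S_t}\iota(x_i)$, where*
$$\iota(x)=\begin{cases}\delta^2\|\bar x\|^2&\text{if $x$ is high},\\ \min\{\delta,\ \delta^2/(Kb)\}&\text{if $x$ is low},\end{cases}$$
*and the minimum is $\delta$ when $b=0$.*

*Proof.* Each $v_i$ is both convex and log-concave in $Y$, so (5) is log-concave in $Y$. After any enlarged history, the posterior density is therefore $e^{-\|Y\|^2/(2\delta^2)}$ times a log-concave function. For such a density, the inequality of Brascamp and Lieb [1976] states that $\operatorname{Var}F\le\delta^2\,\mathbb E\|\nabla F\|^2$ for every Lipschitz $F$.

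Fix the history before round $t$. Let $\bar v_i$ be the posterior mean of $v_i$, and let $\sigma_i=\delta\|\bar x_i\|/(2K)$. The inequality gives
$$\operatorname{Var}v_i\le\sigma_i^2,\qquad\text{and}\qquad\operatorname{Var}v_i\le\sigma_i^2\bar v_i/b\quad\text{if }b>0.$$

The information gained in round $t$ is at most the posterior mean of the divergence from (5) to any fixed law. Take the law of the same form with rates $\nu_i$, where $\nu_0=1$. The divergence is
$$\frac1{1+V(S_t)}\sum_{i\in S_t}\Big(v_i\log\frac{v_i}{\nu_i}-v_i+\nu_i\Big)\le\sum_{i\in S_t}\frac{(v_i-\nu_i)^2}{\nu_i}.$$
An item with $\sigma_i=0$ has known utility and contributes nothing with $\nu_i=v_i$. For the others we choose $\nu_i$ separately.

- With $\nu_i=\bar v_i+\sigma_i$, the term has mean at most $2\sigma_i\le\delta/K$.
- With $\nu_i=\bar v_i$ and $b>0$, it has mean at most $\sigma_i^2/b\le\delta^2/(K^2b)$.
- A high item has $v_i\ge1/(4K)$. With $\nu_i=\bar v_i$, its term has mean at most $4K\sigma_i^2=\delta^2\|\bar x_i\|^2/K$.

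Summing by the chain rule proves the lemma. ∎

Regard each round as $K$ slots, and give an empty slot the feature $0$. For a slot with feature $(\chi,\bar x)$, let $\hat x=\bar x/\|\bar x\|$, with $\hat x=0$ if $\bar x=0$. Define its error
$$W=\|Y\|-\hat x^\top Y\in[0,2\omega].$$

**Lemma 8.** *If $I\le D/128$, then $\mathbb EW\ge\omega/8$ for every slot of every round.*

*Proof.* We use the argument of Russo and Zou [2016]. For a fixed $\hat x$, Hoeffding's lemma gives $\mathbb Ee^{\lambda\hat x^\top Y}\le e^{\lambda^2\delta^2/2}$. For the policy's $\hat x$, the Donsker–Varadhan inequality then gives $\lambda\,\mathbb E\hat x^\top Y\le I+\lambda^2\delta^2/2$ for all $\lambda>0$. Hence $\mathbb E\hat x^\top Y\le\delta\sqrt{2I}\le\omega/8$.

A standard normal conditioned on $[-1,1]$ has variance $0.29\ldots>1/4$. Since $\|Y\|\le\omega$, we get $\mathbb E\|Y\|\ge\mathbb E\|Y\|^2/\omega\ge\omega/4$. ∎

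*Proof of Theorems 1(b), 1(c), 2(b), and the lower bound in Theorem 4.* Let $s^*$ be the maximum of $(1,Y)^\top x$ over the candidate set. Define the gap of a slot by $G=s^*-((1,Y)^\top x)_+$. The slot loses utility at least $G/(4K)$, and every subset has total utility at most 2. Therefore
$$\mathcal R\ge\frac1{36K}\,\mathbb E\sum_{\text{rounds}}\sum_{\text{slots}}G.\tag{6}$$
In all three sets, a low or empty slot has $G\ge1/10$. Also, the distance from $Y$ to the ray through $\hat x$ is at least $\|Y\|-(\hat x^\top Y)_+\ge W/2$.

*Sphere and cap sets.* Here $s^*=\sqrt{1+\|Y\|^2}\in[1,1.01]$. A high slot has
$$G=\frac{s^*}2\|x-u^*\|^2\ge\frac{s^*}2\|\bar x-Y/s^*\|^2 .$$
It follows that $\|\bar x\|^2\le4G+2\omega^2$ and $G\ge W^2/10$. The latter also holds for low slots.

Put $\psi=\min\{\delta,\delta^2/(Kb)\}$ for the sphere set and $\psi=\delta^2$ for the cap set. In both cases $\psi\ge\delta^2$, so every offered item has $\iota\le10\psi G+2\delta^2\omega^2$. Lemma 7 and (6) give
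$$I\le360\,\psi\,\mathcal R+2D\delta^4T.$$
Suppose $\delta^4T\le1/512$. If $I>D/128$, this forces $\mathcal R\ge cD/\psi$. Otherwise Lemma 8 and (6) give $\mathcal R\ge cT\omega^2$. So
$$\mathcal R\ge cD\min\{1/\psi,\ T\delta^2\}.$$
Take $\delta=\frac1{16}\min\{\delta_0,D^{-1/2}\}$, with $\delta_0\le T^{-1/4}$ as follows.

| Set | Bound on $\psi$ | $\delta_0$ | Lower bound on $\mathcal R$ |
|---|---|---|---|
| sphere, $b\ge0$ | $\delta$ | $T^{-1/3}$ | $c\min\{T,dT^{1/3}\}$ |
| sphere, $b>0$ | $\delta^2/(Kb)$ | $(Kb/T)^{1/4}$ | $c\min\{T,d\sqrt{KbT}\}$ |
| cap | $\delta^2$ | $T^{-1/4}$ | $c\min\{T,d\sqrt T\}$ |

*Disk set.* A high slot has $G=\frac35\|Y\|-\bar x^\top Y\ge3W/10$, and a low slot also has $G\ge3W/10$. Every item has $\iota\le10\delta G+\delta^2$, so $I\le360\,\delta\,\mathcal R+\delta^2T$.

Take $\delta=\frac1{16}\min\{D^{1/4}T^{-1/2},D^{-1/2}\}$, so that $\delta^2T\le D/256$. The same two cases give
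$$\mathcal R\ge c\min\{D/\delta,\ T\omega\}\ge c\min\{T,\ d^{3/4}\sqrt T\}.\qquad∎$$

The upper bound in Theorem 4 is proved in Appendix A.4.

## 6 Conclusion

With rectified linear utilities, items that almost nobody chooses are the cheapest source of information. They lower the minimax regret to $dT^{1/3}$ on the sphere and to $d^{3/4}\sqrt T$ on general complete sets. We do not know whether the additive $d\log K$ in Theorems 2 and 3 or the logarithms in Theorem 4 are needed. Theorems 2 and 3 also use different search lengths, and it is open whether one policy can attain both rates.

## A Deferred Proofs

### A.1 Proof of Lemma 2

Every probed vector has norm at most 3. In step 2 this holds because the intervals $[m_j-h,m_j+h]$ are nested in $[-2,2]$. A probe of score at least $s>0$ therefore offers total utility at least $Ks/6$. It is certified with probability at least $1/g(s)$, where $g(s)=1+6/(Ks)$.

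We split $\tau_\gamma$ into successive waiting times of three kinds.

1. While $\theta^\top p<M/2$, (1) shows that $q^*\in U$, and $q^*-p$ has score above $M/2$. So each pass, of at most $4d$ rounds, ends with $\theta^\top p\ge M/2$ with probability at least $1/g(M/2)$.
2. Afterwards, the scores of $q-p$ and $2p-q$ sum to at least $M/2$. So each visit to an element of $U$, of at most two rounds, deletes it with probability at least $1/g(M/4)$. At most $2d$ deletions are needed.
3. In sweep $l$, the scores of $y_{+1}$ and $y_{-1}$ sum to $2\pi h_{l-1}/3$. So each pair of probes finishes the current coordinate with probability at least $1/g(\pi h_{l-1}/3)$.

Given the past, each waiting time is dominated by a constant multiple of a geometric variable.

Let $k=k(\gamma)$. Since $\pi h_0\ge M\ge\rho/\sqrt d\ge\gamma$, we have $\pi h_{k-1}\ge\gamma$. Hence
$$k\le C\log(e\rho/\gamma),\qquad\sum_{l\le k}\frac1{\pi h_{l-1}}\le\frac3\gamma.$$
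For a suitable $C_1$, the dominating variables therefore have means at most $B$ each and at most $A$ in total.

A geometric variable $Z$ on $\{1,2,\dots\}$ with mean $\mu$ satisfies
$$\mathbb Ee^{\lambda Z}=\frac1{1-\mu(1-e^{-\lambda})}\le e^{2\lambda\mu}\qquad\text{for }0\le\lambda\mu\le1/2.$$
Applying this to the waiting times one after another proves the lemma. ∎

### A.2 Proof of Lemma 5

Let $\Delta$ denote the distance from the current threshold to $J$. When bounding $\Delta$, we let the epochs run past the horizon.

**Step 3.** The intervals $[z-w,z+w]$ are nested, and the first meets $J$. If one interval meets $J$ and the next does not, one of two errors has occurred.

- The threshold was lowered although it lay below $J$. By Lemma 4, the terms $z-r_{c_t}$ had mean at most 0.
- The threshold was raised although $R^*<z-w/3$. The terms had mean above $w/3$.

Within an epoch the terms are independent and lie in an interval of length 1. By Hoeffding's maximal inequality, the error has probability at most $e^{-n_ww^2/18}\le(Tw^2)^{-2}$.

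While the interval meets $J$, we have $\Delta\le w$. After a first error at width $w'$, nesting gives $\Delta\le2w'$. The widths form a geometric sequence above $T^{-1/2}$, so
$$\sum_{w'}4w'^2(Tw'^2)^{-2}\le C/T.$$
Thus $\mathbb E\Delta^2\le Cw^2$ in the epoch of width $w$, and $\mathbb E\Delta^2\le C/T$ when step 4 starts. Summing over the same sequence gives
$$\sum_wn_ww\le C\sqrt T,\qquad\sum_wn_ww^2\le C\log^2(eT).\tag{7}$$

**Step 4.** Let $\bar z$ be the point of $J$ nearest to $z_t$. By Lemma 4, $(z_t-\bar z)(R(S_t)-z_t)\le0$. So, given the past,
$$\mathbb E\Delta_{t+1}^2\le\mathbb E(z_{t+1}-\bar z)^2\le\Delta_t^2+T^{-2}.$$
Hence $\mathbb E\Delta^2\le C/T$ throughout step 4, including after its last update.

**Summation.** Since $|z_t-R^*|\le\Delta_t+2\zeta$, these bounds and (7) give the second claim. They also give
$$\mathbb E\sum_t|R^*-z_t|\le C\big(\sqrt T+T\zeta\big).$$
For the first claim it remains to bound $\mathbb E\sum_t(z_t-r_{c_t})$. An epoch, even a truncated one, contributes at most $n_ww/6+1$, and these amounts total at most $C\sqrt T$. In step 4 the sum telescopes to
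$$T(z_{\rm start}-z_{\rm end})\le T(\Delta_{\rm start}+\Delta_{\rm end}+2\zeta),$$
whose mean is at most $C(\sqrt T+T\zeta)$. ∎

### A.3 Proof of Lemma 6

View $H$ as a function of $\xi=(u,z)\in\mathbb R^{d+1}$. Fix $\xi$ and let $S=S(\xi)$. For $i\in S$, the numbers $\alpha=r_i-z$ and $\beta=u^\top x_i$ are positive. Let $\alpha',\beta'$ be their values at another point $\xi'$, and let $P=|\alpha'-\alpha|\,|\beta'-\beta|$.

The inequality $\alpha'\beta'_+\ge\alpha'\beta'$ fails only if $\alpha'$ and $\beta'$ are both negative, and then $\alpha'\beta'\le P$. Therefore
$$\alpha'\beta'_+\ge\alpha\beta+\beta(\alpha'-\alpha)+\alpha(\beta'-\beta)-2P.$$
Since $2P\le\|\xi'-\xi\|^2$, summing over $S$ gives a vector $g$ such that for all $\xi'$,
$$H(\xi')\ge H_S(\xi')\ge H(\xi)+g^\top(\xi'-\xi)-K\|\xi'-\xi\|^2.\tag{8}$$

So $H+K\|\cdot\|^2$ has a supporting affine function at every point, and is convex. Alexandrov's theorem states that a convex function on Euclidean space has a second-order Taylor expansion at almost every point [Evans and Gariepy, 1992, Section 6.4]. Call a point *good* if $H$ has such an expansion there.

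Because $H$ is positively homogeneous in $u$, goodness is preserved by positive scaling of $u$. By Fubini's theorem, for almost every unit vector $u^*$, the values $z$ for which $(u^*,z)$ is not good form a null set.

If $R^*=0$, the lemma is trivial. Otherwise $\rho=R^*/H(u^*,R^*)$. The map $z\mapsto z/H(u^*,z)$ is locally Lipschitz where $H>0$, so it sends null sets to null sets. Hence $\xi^*=(u^*,R^*)$ is good for almost every $\theta$ with $R^*>0$.

For such $\theta$, use (3) at $z=R^*$, and then add the instances $\xi'=\xi^*$ and $\xi'=2\xi-\xi^*$ of (8):
$$R^*-R(S)\le H(\xi^*)-H_S(\xi^*)\le H(\xi^*)-2H(\xi)+H(2\xi-\xi^*)+2K\|\xi-\xi^*\|^2.$$
By the Taylor expansion, the right side is $O(\|\xi-\xi^*\|^2)$ near $\xi^*$. Away from $\xi^*$, the left side is at most 1. Since $\kappa>0$, the lemma follows. ∎

### A.4 Proof of the Upper Bound in Theorem 4

We may assume $\theta\ne0$. A single choice no longer proves that a score is positive, so we lengthen the probes. Let $\Lambda=\log(eT)$, and let
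$$\mu_0=\frac{Kb\log2}{1+Kb\log2}\le Kb$$
be the probability that some item is chosen at score zero.

A probe begun after $t$ rounds now lasts $\ell=1+\lfloor t/(d\Lambda)\rfloor$ rounds. It is certified if items are chosen more than $\ell\mu_0+2\sqrt{\ell\mu_0\Lambda}+2\Lambda$ times. Run the direction search with $n=0$, checking the stopping rule after every round. Then offer the $K$ items with feature $u$.

Inequality (4) remains valid for every unit vector $u$, because $f_b$ is 1-Lipschitz and $V^*\ge K\rho$. In particular, each round costs at most $2\kappa$. For the analysis, put
$$\eta=\max\Big\{T^{-1/3},\Big(\frac{Kb}{(K\rho)^2T}\Big)^{1/4}\Big\},\qquad\gamma=\rho\eta,\qquad Q=T^{1/3}+\sqrt{KbT}.$$
Since $\kappa=\min\{1,K\rho\}$,
$$\kappa T\eta^2\le Q,\qquad\kappa\Big(1+\frac1{K\gamma}+\frac{Kb}{(K\gamma)^2}\Big)\le2Q.\tag{9}$$
If $\eta>1/(2\sqrt d)$, the regret is at most $2\kappa T\le8dQ$. So assume $\eta\le1/(2\sqrt d)$.

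By Bernstein's inequality, a probe of nonpositive score is certified with probability at most $e^{-2\Lambda}$. For a probe of score at least $\gamma/4$, an item is chosen in each round with probability $\mu\ge\mu_0+c\min\{1,K\gamma\}$. Its count is at least $\ell\mu-2\sqrt{\ell\mu\Lambda}$, except with probability $e^{-2\Lambda}$. This exceeds the certification level whenever
$$\ell\ge\ell^*:=C\Lambda\Big(1+\frac1{K\gamma}+\frac{Kb}{(K\gamma)^2}\Big).$$
With probability at least $1-1/T$, neither failure occurs in any probe begun within the horizon. The complementary event adds at most 1 to the regret.

On the good event, Lemma 1, inequality (2) and the first claim of Lemma 3 hold within the horizon, since they use only that certified vectors have positive score. Every probe begun after $t_0=d\Lambda\ell^*$ rounds has length at least $\ell^*$. The three scores identified in Appendix A.1 are all at least $\gamma/4$. Hence at most $Cd\,k(\gamma)\le Cd\Lambda$ such probes complete sweep $k(\gamma)$.

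The first of these probes begins by round $3t_0$, and each multiplies the elapsed time by at most $1+2/(d\Lambda)$. Together with (2), this gives
$$\min\{\tau,T\}\le Ct_0+16Td\eta^2+1.$$
The search costs at most $2\kappa\min\{\tau,T\}$. If $\tau<T$, the remaining rounds cost at most $\kappa\tau/2$ by (4). By (9), the total is at most $Cd\Lambda^2Q$. The regret is also at most $T$, which completes the proof. ∎
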